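# A Short Proof of the Controllability and Observability Theorem for Fuzzy Discrete Event Systems, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Liu stated a Controllability and Observability Theorem for fuzzy discrete event systems (FDESs) whose events are controllable and observable to a degree. We give a short proof based on one observation: a single string at which the specification requires control fixes the supervisor's decision at all strings with the same projection. The printed statement needs a correction. It assigns the observability factor 0 to the empty observation, and with this convention its sufficiency part is false, as a two-state example shows. We prove that the theorem holds as printed if no event is completely unobservable, or if that factor is set to 1. In the remaining case it holds after adding one necessary condition: the specification must vanish on strings that begin with a completely unobservable event. One of the original hypotheses turns out to be unnecessary.

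**Index Terms.** Discrete event systems, fuzzy automata, controllability, observability, supervisory control.

## I. Introduction

Supervisory control of discrete event systems (DESs) asks which behaviors can be obtained from a plant by enabling and disabling its events [2]. For a supervisor that sees only some of the events, the answer is given by controllability and observability [3], [4].

Lin and Ying [5] introduced fuzzy discrete event systems (FDESs) to model plants with vague states and transitions. Supervisory control of FDESs under full observation is due to Qiu [6] and to Cao and Ying [7], and the case of crisp partial observation was treated in [8]. Qiu and Liu [1] then allowed both the controllability and the observability of an event to be matters of degree. Their main result, Theorem 1 of [1], says that a nonblocking supervisor realizing a given fuzzy language exists exactly when the language is controllable, observable and closed. (All references to [1] are to its arXiv version.)

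The proof in [1] is the only one we know. It defines the supervisor by five formulas, some of which involve a chosen pair of strings with equal projections, and it runs an induction with six subcases. Related theorems have been proved with other constructions. For crisp observation, Cao and Ying [8] take a supremum over all strings with a given projection. For bi-fuzzy systems under full observation, Deng and Qiu [9] join the specification with the degree of uncontrollability and apply a distributive law. Neither result covers the setting of [1].

In this paper we reduce the theorem to one equation, which involves a single value of the supervisor at a time. That value is either read off from one string or set to 1. The argument needs no supremum over strings with equal projections, no distributive law, and no induction beyond the fact that a recursion has a unique solution. It uses no result of [1].

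The ingredients have precedents. Cao and Ying [8, Definition 6 and Proposition 1] already view observability as the solvability of equations of the form $c\wedge x=k$. The greatest solution of such equations goes back to Sanchez [10]. Our supervisor is a graded form of the crisp rule that disables an event as soon as one indistinguishable string requires it, called antipermissive by Yoo and Lafortune [11].

The reduction also exposes an error: **the sufficiency part of Theorem 1 of [1] is false as printed.** The cause is the convention $D(\epsilon)=0$ for the observability factor. We therefore prove an exact criterion for both $D(\epsilon)=0$ and $D(\epsilon)=1$. It coincides with the printed one when $D(\epsilon)=1$ or when no event is completely unobservable. Otherwise it has one additional necessary condition, so it covers every instance in which the printed statement is true.

Section II fixes the notation. Section III gives the definitions, the counterexample and the theorem. Section IV discusses the supervisor and what the three original conditions yield on their own, and Section V concludes. The proof of the theorem is in the Appendix.

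## II. Preliminaries

We omit the tildes of [1] and write $\wedge$ for minimum. Let $E$ be a finite set of events and $E^*$ the set of strings over $E$, with empty string $\epsilon$. Throughout, $s,t\in E^*$ and $\sigma\in E$. A *fuzzy language* is a map $E^*\to[0,1]$, and $\subseteq$ denotes the pointwise order.

*Definition 1:* In a *fuzzy automaton* $G=(Q,E,\delta,q_0,Q_m)$, states are row vectors in $[0,1]^n$ and events are $n\times n$ matrices over $[0,1]$. Transitions are given by the max-min product, $\delta(q,\sigma)=q\odot\sigma$. Write $q_0\odot s$ for the state reached from $q_0$ by $s$. The *generated* and *marked* languages are

$$
L_G(s)=\max_i\,(q_0\odot s)_i,\qquad L_{G,m}(s)=\max_{q\in Q_m}\,(q_0\odot s)\odot q^{\mathrm T}.
$$

The *prefix closure* of a fuzzy language $K$ is $pr(K)(s)=\sup_t K(st)$. It cannot increase when $s$ is extended.

A max-min product never increases the largest entry of a vector. Hence $L_{G,m}(st)\le L_G(st)\le L_G(s)$, and so

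$$
K\subseteq L_{G,m}\quad\Longrightarrow\quad pr(K)\subseteq L_G. \tag{1}
$$

## III. Controllability and Observability Theorem

The following definitions are those of [1], except that we allow two values of $D(\epsilon)$.

*Definition 2:* Maps $\Sigma_{uc},\Sigma_o:E\to[0,1]$ give the degrees to which events are uncontrollable and observable. An event $\sigma$ is *completely unobservable* if $\Sigma_o(\sigma)=0$. The *projection* $P$ erases all such events from a string. For nonempty $w\in P(E^*)$, the *observability factor* $D(w)$ is the least value of $\Sigma_o$ on the events of $w$. We fix $D(\epsilon)\in\{0,1\}$; the choice in [1] is $D(\epsilon)=0$. For a fuzzy language $L$, put

$$
L^f(\epsilon)=1,\qquad L^f(s)=D(Ps)\,L(s)\quad(s\ne\epsilon).
$$

Fix a specification $K\subseteq L_{G,m}$ with $K(\epsilon)=1$, and abbreviate

$$
g=L_G^f,\qquad k=pr(K)^f,\qquad u(s,\sigma)=D(P(s\sigma))\,\Sigma_{uc}(\sigma),\qquad c(s,\sigma)=k(s)\wedge g(s\sigma).
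$$

Here $u(s,\sigma)$ is the quantity written $\Sigma_{uc}^f(\sigma)$ in [1]. It depends on $s$ only through $Ps$.

*Definition 3:* A *fuzzy supervisor* $S$ assigns a number $S(w)(\sigma)\in[0,1]$ to each $w\in P(E^*)$ and $\sigma\in E$. It is *admissible* if, for all $s$ and $\sigma$,

$$
u(s,\sigma)\wedge g(s\sigma)\le S(Ps)(\sigma). \tag{2}
$$

The languages of the controlled system are defined by

$$
L_S(\epsilon)=1,\qquad L_S(s\sigma)=L_S(s)\wedge g(s\sigma)\wedge S(Ps)(\sigma), \tag{3}
$$

and $L_{S,m}=L_S\wedge L_{G,m}$. The supervisor is *nonblocking* if $L_S=pr(L_{S,m})^f$.

*Definition 4:* The language $K$ is *controllable* if, for all $s$ and $\sigma$,

$$
c(s,\sigma)\wedge u(s,\sigma)\le k(s\sigma). \tag{4}
$$

It is *observable* if, for all $\sigma$ and all $s,t$ with $Ps=Pt$,

$$
c(s,\sigma)\wedge k(t\sigma)\le k(s\sigma). \tag{5}
$$

It is *$L_{G,m}$-closed* if $K=k\wedge L_{G,m}$.

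*Remark 1:* These are conditions (13), (14) and (12) of [1]. The last of them is stated there separately at $\epsilon$. The two forms agree because $K(\epsilon)=1$ forces $L_{G,m}(\epsilon)=1$.

Theorem 1 of [1] takes $D(\epsilon)=0$ and also assumes $pr(K)\subseteq L_{G,m}$. It asserts that the three properties in Definition 4 hold if and only if some admissible nonblocking supervisor satisfies $L_S=k$ and $L_{S,m}=K$. The following example refutes this.

*Example 1:* Let $D(\epsilon)=0$, $E=\{a,b\}$, $Q=Q_m=\{[1,0],[0,1]\}$, $q_0=[1,0]$, and

$$
a=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

Then $L_G$ and $L_{G,m}$ are identically 1. Take $\Sigma_o(a)=0$, $\Sigma_o(b)=1$ and any $\Sigma_{uc}$. Let $K$ be 0 on $a,aa,aaa,\dots$ and 1 on all other strings.

Since $K(sb)=1$ for every $s$, we have $pr(K)=1=L_{G,m}$, and therefore $k=g=K$. Thus $K$ is closed. It is also controllable and observable, because $c(s,\sigma)\le g(s\sigma)=k(s\sigma)$. Yet every supervisor satisfies

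$$
L_S(ab)\le L_S(a)\le g(a)=0<1=k(ab).
$$

*Remark 2:* The induction in [1] treats the inequality $k(s\sigma)\le L_S(s\sigma)$ as evident. It requires $k(s\sigma)\le k(s)$, which fails in Example 1. It also fails in Example 4 of [1], where $k$ equals 0 at the event $\widetilde c$ and 0.08 at the string $\widetilde c\,\widetilde a$.

This is the only obstruction. Let $B$ denote the set of nonempty strings whose first event is completely unobservable.

**Theorem 1** (*Controllability and Observability Theorem*). *Let $G$ be a fuzzy automaton, and let $K\subseteq L_{G,m}$ satisfy $K(\epsilon)=1$. There is an admissible nonblocking fuzzy supervisor $S$ with*

$$
L_S=pr(K)^f\qquad\text{and}\qquad L_{S,m}=K
$$

*if and only if the following conditions hold:*

1. *$K$ is controllable;*
2. *$K$ is observable;*
3. *$K$ is $L_{G,m}$-closed;*
4. *if $D(\epsilon)=0$, then $K$ vanishes on $B$.*

*Proof:* See the Appendix.

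*Remark 3:* Condition 4 is vacuous if $D(\epsilon)=1$, and also if no event is completely unobservable. In either case Theorem 1 is the statement of [1], without the hypothesis $pr(K)\subseteq L_{G,m}$. The necessity part of that statement is contained in Theorem 1 in all cases.

## IV. Realization of Supervisors

### A. The Supervisor of Theorem 1

Call a pair $(s,\sigma)$ *critical* if $k(s\sigma)<c(s,\sigma)$. These are the pairs at which the plant, left alone, would exceed the specification. At all other pairs, (4) and (5) hold trivially.

The supervisor (8) constructed in the Appendix enables $\sigma$ with degree $k(s\sigma)$ at the observation $Ps$ whenever $(s,\sigma)$ is critical. It enables everything else fully. By (6), any supervisor with $L_S=k$ must take the same values at critical pairs. So (8) is the pointwise greatest supervisor that meets the requirements of Theorem 1.

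*Example 2:* Keep $G$, $\Sigma_o$ and $D$ from Example 1, and let $\Sigma_{uc}$ be constantly 0.3. Let $K$ be 1 at $\epsilon$, 0.5 on strings beginning with $b$, and 0 on strings beginning with $a$. Then $k=K$, so conditions 3 and 4 hold.

The only critical pair is $(\epsilon,b)$. At this pair, (4) holds because $0.3\le0.5$, and (5) holds because $k(a^jb)\le0.5$ for all $j\ge0$. The supervisor has $S(\epsilon)(b)=0.5$, and all its other values are 1.

*Remark 4:* The constructions of [8] and [9] can also be adapted to solve (6). One takes the maximum of $u(s,\sigma)$ and $\sup_{Pt=Ps}k(t\sigma)$ and distributes the minimum over the supremum. That rule consults every string with the given projection, whereas (8) takes its value from one.

### B. Supervisors under the Original Three Conditions

With the convention of [1], conditions 1–3 alone still give the required equalities outside $B$.

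**Corollary 2.** *Let $D(\epsilon)=0$, and let $K\subseteq L_{G,m}$ with $K(\epsilon)=1$ satisfy conditions 1–3. Then some admissible nonblocking supervisor satisfies $L_S(s)=k(s)$ and $L_{S,m}(s)=K(s)$ for all $s\notin B$.*

*Proof:* Let $K'$ equal $K$ outside $B$ and 0 on $B$. A nonempty string lies in $B$ exactly when its extensions do. Hence $k'=pr(K')^f$ equals $k$ outside $B$ and 0 on $B$, and $K'$ satisfies conditions 3 and 4.

Consider (4) and (5) for $K'$. If $s\sigma\notin B$, their right sides are unchanged and their left sides have not increased. If $s\sigma\in B$, then either $s\in B$ and $k'(s)=0$, or $s=\epsilon$ and $g(\sigma)=0$. In both cases the left sides vanish. So $K'$ satisfies conditions 1 and 2, and Theorem 1 applies to it. ∎

On $B$ there is nothing to choose: when $D(\epsilon)=0$, the language $L_S$ vanishes there for every supervisor, as the last step of the Appendix shows.

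## V. Concluding Remarks

The Controllability and Observability Theorem of FDESs comes down to solving $c\wedge x=k$ with one unknown $x$ for each observation and event. A critical pair determines the unknown, and controllability and observability say that this value is large enough for all strings with the same projection. The printed convention $D(\epsilon)=0$ forces the additional condition 4. Setting $D(\epsilon)=1$, the natural value of an empty minimum, removes that condition and leaves the wording of the original theorem intact.

## Appendix: Proof of Theorem 1

We have $k(\epsilon)=1$, and the recursion (3) determines $L_S$. Hence $L_S=k$ if and only if

$$
k(s\sigma)=c(s,\sigma)\wedge S(Ps)(\sigma)\qquad\text{for all } s,\sigma. \tag{6}
$$

When $L_S=k$, the equation $L_{S,m}=K$ is precisely condition 3. These two equations give $L_S=pr(K)^f=pr(L_{S,m})^f$, so $S$ is then nonblocking. The requirements on $S$ therefore amount to (2), (6) and condition 3.

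*Sufficiency.* Assume conditions 1–4.

1\. We have $k(s\sigma)\le c(s,\sigma)$. Indeed, $k\subseteq g$ by (1), so only $k(s\sigma)\le k(s)$ needs checking. This is trivial for $s=\epsilon$. For $s\ne\epsilon$, neither factor of $k(s)=D(Ps)\,pr(K)(s)$ can increase when $\sigma$ is appended, unless $Ps=\epsilon$ and $D(\epsilon)=0$. In that case $s\in B$, and $k(s\sigma)=0$ by condition 4.

2\. Let $(s,\sigma)$ be critical, that is, $k(s\sigma)<c(s,\sigma)$. Then the minima in (4) and (5) must be attained by their second terms. Thus, for every $t$ with $Pt=Ps$,

$$
u(t,\sigma)=u(s,\sigma)\le k(s\sigma),\qquad k(t\sigma)\le k(s\sigma). \tag{7}
$$

If $(t,\sigma)$ is critical too, then $k(t\sigma)=k(s\sigma)$ by symmetry. So we may define

$$
S(w)(\sigma)=\begin{cases}k(s\sigma),&\text{if } (s,\sigma) \text{ is critical and } Ps=w,\\ 1,&\text{if there is no such } s.\end{cases} \tag{8}
$$

3\. By (7) and (8), $S(Pt)(\sigma)$ is at least $u(t,\sigma)$ and at least $k(t\sigma)$, for all $t$ and $\sigma$. The first bound gives (2). Equation (6) holds at a critical pair because there $S(Ps)(\sigma)=k(s\sigma)<c(s,\sigma)$. At any other pair it holds because $c(s,\sigma)=k(s\sigma)\le S(Ps)(\sigma)$, by step 1 and the second bound.

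*Necessity.* Let $S$ meet the requirements, so that (2), (6) and condition 3 hold. Suppose $Pt=Ps$. Both $u(s,\sigma)\wedge g(s\sigma)$ and $k(t\sigma)$ are at most $S(Ps)(\sigma)$, the former by (2) and the latter by (6) at $t$. Substituting them for $S(Ps)(\sigma)$ in (6) gives (4) and (5), respectively.

Finally, if $D(\epsilon)=0$ and $\Sigma_o(\sigma)=0$, then $g(\sigma)=0$. By (3), $L_S$ vanishes on all strings beginning with $\sigma$, and so does $K=L_{S,m}$. This is condition 4. ∎
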